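# THE COMPUTATIONAL PRICE OF 1-BIT FEEDBACK IN GENERALIZED LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of observing rewards through a threshold is usually counted in extra samples. We ask whether thresholding can make best arm identification computationally intractable while leaving it statistically easy. For generalized linear bandits over a $d$-parameter exponential family, we prove a dichotomy. Consider the map from the natural parameter to the probabilities of the observed bits. If all its fibres are convex, an approximately best arm can be found in polynomial time. If one fibre is not convex, the problem is NP-hard under randomized reductions. With one threshold, hardness persists when the model is globally identifiable, the gap is constant, and the best bit carries a constant fraction of the Fisher information of the best full observation, in every direction and at every parameter. For every family with continuously distributed statistics, almost every menu of fewer than $d$ thresholds has a non-convex fibre, and almost every menu of more than $2d$ has none. Both bounds are sharp. For Gaussian rewards with unknown mean and variance, every single threshold is hard and any two are easy.

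**Keywords:** generalized linear bandits, best arm identification, 1-bit feedback, NP-hardness, identifiability.

## 1 INTRODUCTION

Anonymous (2027) studies a bandit in which arm $k$ has a latent reward $Y_k$ with natural parameter $V_k\theta^*\in\mathbb R^d$, and a pull reveals only $\mathbf 1\{Y_k\le\gamma_k\}$. That work measures the cost of the threshold by the censored Fisher information. It estimates $\theta^*$ by Newton–Raphson steps, analyzed under the assumption that they start near the maximizer of the likelihood.

The features in this model are matrices, while the bits of an arm determine a single number. When $d\ge2$, each arm therefore confines $\theta^*$ to a hypersurface, which is usually curved. Even the expected reward of one arm must be recovered by intersecting the hypersurfaces of many arms. With full rewards, sample averages would do. This suggests a question: *if a small number of bits determines the best arm, can that arm be found quickly?*

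### 1.1 Related Work

#### 1.1.1 Best Arm Identification from Few Bits

Kazerouni & Wein (2021) treat generalized linear bandits with full rewards. Lau & Scarlett (2025) and Luong et al. (2026) treat unstructured bandits in which the learner chooses each 1-bit query. Shah et al. (2025) give the asymptotics of the censored maximum likelihood estimator. These works, like Anonymous (2027), concern statistical performance. We know of no computational classification of the model.

#### 1.1.2 Hardness from Non-Convex Constraints

The closest statistical result is that of Fotakis et al. (2021). They show that estimating a Gaussian mean from set-valued observations is NP-hard for general high-dimensional sets, whereas convex sets give a concave log-likelihood. Our observed sets are half-lines.

Extracting a Boolean variable from a chord of a non-convex set is a known device (Bodirsky et al., 2012). Fickus et al. (2014) prove NP-hardness of phase retrieval from measurements that determine almost every signal. Such reductions leave some parameters unidentifiable, and our main task is to remove every such ambiguity. Its discrete precedent is the link between unique witnesses and injective one-way functions (Grollmann & Selman, 1988). We use the isolation theorem of Valiant & Vazirani (1986) and the lifted coordinates of Sherali & Adams (1990).

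#### 1.1.3 Identifiability from Few Measurements

Sontag (2002) shows that $2d+1$ generic experiments identify an analytic model with $d$ parameters. Theorem 8(b) adapts his argument. The zero-counting argument in Section 5 is classical (Karlin & Studden, 1966).

### 1.2 Our Contributions and Paper Outline

- **A dichotomy.** Convexity of the fibres of the bit probabilities separates polynomial time from NP-hardness (Theorems 5 and 6).
- **Hardness that information does not detect.** With one threshold, the hard instances have a globally bi-Lipschitz observation map, with constants independent of their size (Theorem 7).
- **The number of thresholds needed.** Fewer than $d$ thresholds are almost always hard. No smoothness of the sufficient statistic is required (Theorem 8).

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the theorems, and Section 5 applies them to examples. The theorems are proved in Appendix A.

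## 2 PROBLEM SETUP

Fix an exponential family on the real line, with densities
$$h(y)\exp(\langle\eta,T_y\rangle-\phi(\eta)),\qquad \eta\in\mathbb R^d .$$
Fix also a *menu* of thresholds $\Gamma=(\gamma_1,\dots,\gamma_q)$ and a box $D\subset\mathbb R^d$. Define
$$F(\eta)=\big(\Pr\nolimits_\eta(Y\le\gamma_i)\big)_{i\le q}.$$
The *fibres* of $F$ are the sets $\{\eta\in D:F(\eta)=v\}$.

**Assumption 1 (Regularity).** The family is minimal. The box $D$ is compact, has rational corners and non-empty interior, and lies in the interior of the natural parameter space.

This is assumed throughout. It makes $F$ and $\phi$ real analytic near $D$, with $\nabla^2\phi\succ0$. The next assumption is needed only for the algorithm.

**Assumption 2 (Evaluation).** At rational points of $D$, $F$ and $\nabla\phi$ can be computed to accuracy $\alpha$ in time polynomial in $1/\alpha$ and the length of the point.

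An *instance* consists of the following rational data:

- matrices $V_1,\dots,V_K\in\mathbb R^{d\times m}$ and an offset $b\in\mathbb R^d$;
- a contrast $e$ with $\|e\|_2\le1$;
- a set $\Theta\subset\mathbb R^m$, either a polytope or a centered Euclidean ball, on which $\eta_k(\theta)=b+V_k\theta\in D$ for every $k$.

The parameter $\theta^*\in\Theta$ is unknown. A pull selects an arm and a threshold from $\Gamma$, and returns the corresponding bit of a fresh reward. For $q=1$, absorbing $b$ into $h$ gives the model of Anonymous (2027) with a common threshold.

Write $r(\eta)=e^\top\nabla\phi(\eta)$ for the expected reward, and set
$$p_k(\theta)=F(\eta_k(\theta)),\qquad p=(p_1,\dots,p_K),\qquad \Delta_i(\theta)=\max_k r(\eta_k(\theta))-r(\eta_i(\theta)).$$
A strategy is *$(\epsilon,\delta)$-correct* if, for every $\theta^*\in\Theta$, it returns an arm with gap at least $\epsilon$ with probability at most $\delta$.

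**Definition 3.** With the convention $\inf\emptyset=1$, the *margin* at $\theta$ is
$$\omega(\theta)=\max_i\ \inf\{\|p(\lambda)-p(\theta)\|_\infty:\lambda\in\Theta,\ \Delta_i(\lambda)\ge\epsilon/2\}.\tag{1}$$

The margin governs the statistical difficulty. If $\omega(\theta^*)\ge\omega_0$, estimate $p$ to accuracy $\omega_0/3$ and return an arm that is good throughout the resulting confidence set. This takes $O(Kq\,\omega_0^{-2}\log(2Kq/\delta))$ pulls.

Conversely, consider an $(\epsilon/2,1/(2K))$-correct strategy with finite stopping time $\tau$. It returns some arm $i$ with probability at least $1/K$ under $\theta$. It returns that arm with probability at most $1/(2K)$ under each $\lambda$ in (1). Coupling the bits gives $\mathbb E_\theta\tau\ge1/(2K\omega(\theta))$ whenever $\omega(\theta)<1$.

**Definition 4.** A strategy taking an instance, $\epsilon$ and $\delta$ as input is *efficient* if it is $(\epsilon,\delta)$-correct and, with probability at least $1-\delta$, halts in time polynomial in the input length, $1/\epsilon$, $1/\omega(\theta^*)$ and $\log(1/\delta)$.

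Constants and polynomial degrees may depend on the family, $\Gamma$ and $D$. In the lower bounds they may also depend on $e$.

## 3 THE PROPOSED ALGORITHM

The algorithm finds the natural parameters consistent with each arm separately, takes their convex hull, and intersects the resulting constraints on $\theta$.

### 3.1 Confidence Sets for Gaps

At accuracy $\alpha$, cut $D$ into $O(\alpha^{-d})$ closed rational boxes, called cells. For each cell $Q$, compute $\tilde F(Q)$ and $\tilde r(Q)$ within $2\alpha$ of $F$ and $r$ throughout $Q$. Given empirical frequencies $\hat p_k$, let $X_k$ be the union of the cells with $\|\tilde F(Q)-\hat p_k\|_\infty\le3\alpha$. Put
$$\mathcal C=\{\lambda\in\Theta:\eta_k(\lambda)\in\operatorname{conv}X_k\text{ for all }k\},$$
$$U_{ik}=\max\{\tilde r(Q')-\tilde r(Q):\ \eta_i(\lambda)\in Q,\ \eta_k(\lambda)\in Q'\text{ for some }\lambda\in\mathcal C\}.\tag{2}$$
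An empty maximum is $-\infty$.

### 3.2 Algorithm

**Algorithm 1** HULL-GAP. For $j=1,2,\dots$:

1. Set $\alpha=2^{-j}$. Pull every arm at every threshold $\lceil\alpha^{-2}\log(4Kqj^2/\delta)\rceil$ times.
2. Compute the bounds (2) from these pulls.
3. If some arm $i$ satisfies $\max_kU_{ik}+4\alpha<\epsilon$, return it.

## 4 THEORETICAL GUARANTEES

**Theorem 5 (Convex fibres).** *If Assumption 2 holds and every fibre of $F$ is convex, then* HULL-GAP *is efficient.*

**Theorem 6 (A non-convex fibre).** *Suppose that some fibre of $F$ is not convex. For every rational contrast $e$ outside one hyperplane, there are constants $\epsilon,c>0$ such that no strategy is efficient unless* NP = RP. *This holds even for this fixed $\epsilon$ and for instances with $\omega(\theta)\ge c$ at every $\theta\in\Theta$.*

On these instances $O(K\log(K/\delta))$ pulls suffice, whatever the parameter. For one threshold we can impose much stronger regularity.

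**Theorem 7 (Hardness in well-conditioned models).** *Let $q=1$ and fix a rational contrast $e$. Suppose that $D$ contains a segment along which $F$ is not monotone and the derivative of $r$ never vanishes. There are $c,C>0$ such that, unless* NP = RP, *no randomized polynomial-time strategy finds the best arm with probability $2/3$ on all instances with these properties:*

1. *$\Theta=[-1,1]^m$, and $\|V_ku\|_2\le C\|u\|_\infty$ for all $k$ and $u$.*
2. *$\|p(\theta)-p(\lambda)\|_\infty\ge c\|\theta-\lambda\|_\infty$ for all $\theta,\lambda\in\Theta$.*
3. *At $\theta^*$, the best arm beats every other arm by at least $c$.*

*The same holds with $\Theta$ a centered Euclidean ball, if $c$ is replaced by $m^{-C}$.*

If $q=1$ and a fibre is not convex, then $F$ has a strict local extremum along some line, at a point $\eta^\circ$ and in a direction $w$. The hypothesis of Theorem 7 then holds whenever $e^\top\nabla^2\phi(\eta^\circ)w\ne0$.

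Let $J_k=\nabla p_k\nabla p_k^\top/(p_k(1-p_k))$ and $I_k=V_k^\top\nabla^2\phi(\eta_k)V_k$ be the censored and uncensored Fisher matrices. Properties 1 and 2, with Pinsker's inequality, give a constant $c'>0$ such that
$$\max_ku^\top J_k(\theta)u\ge c'\max_ku^\top I_k(\theta)u,\qquad \max_k\mathrm{KL}^{\rm bit}_k(\theta\|\lambda)\ge c'\max_k\mathrm{KL}^{\rm full}_k(\theta\|\lambda)$$
for all $u$ and all $\theta,\lambda$ in the cube. Nevertheless, unless NP = RP, no polynomial-time estimator recovers $\theta^*$ to small constant accuracy on all these instances. This includes Newton–Raphson with any polynomial-time initialization.

Call the family *continuous* if $\langle v,T_Y\rangle$ has no atoms for any $v\ne0$. This holds, for example, if $Y$ has a Lebesgue density on an interval where $T$ is analytic. "Almost every menu" refers to thresholds drawn independently from any member of the family.

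**Theorem 8 (Number of thresholds).** *Let the family be continuous.*

*(a) If $1\le q<d$, almost every menu has a non-convex fibre.*

*(b) If $q>2d$, almost every menu makes $F$ injective.*

## 5 EXAMPLES

**Polynomial statistics.** Let $T_y=(y,\dots,y^d)$ with $h>0$ on an interval, and take $d$ distinct interior thresholds. If $F(\eta)=F(\eta')$, the two densities have equal integrals on $d+1$ intervals. Their log-ratio is then a polynomial of degree at most $d$ with $d+1$ zeros, so $\eta=\eta'$. Thus the range in Theorem 8(a) is sharp. The case $d=1$ covers the usual scalar models.

**Corollary 9 (Gaussian rewards).** *Consider finding the largest mean among Gaussian arms with unknown means and variances, for any $D$. With any one threshold, no strategy is efficient unless* NP = RP. *With any two distinct rational thresholds,* HULL-GAP *is efficient.*

*Proof.* The second claim is the case $d=2$ above. For the first, pick $N(\mu_0,v_0)$ in the interior of $D$ with $\mu_0\ne\gamma$, and put $a=(\mu_0-\gamma)/2$. The laws $N(\gamma+a+av/v_0,\,v)$ form a line in the natural coordinates $(\mu/v,-1/(2v))$. Along it the mean has non-zero derivative, while
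$$F=\Phi\big(-a(v^{-1/2}+v^{1/2}/v_0)\big)$$
has a strict extremum at $v=v_0$. Here $\Phi$ is the standard normal distribution function. Theorem 7 applies, and its instances have constant margin for any fixed $\epsilon$. □

**Exceptional thresholds.** Take $T_y=(y,\sin y)$ and $h=1$ on $(0,\infty)$, with $\gamma=2\pi$. Periodicity gives $F=1-\exp(2\pi\eta_1)$, whose fibres are convex. So "almost every" cannot be removed from Theorem 8(a).

**Sharpness of Theorem 8(b).** Pick distinct interior points $\eta^0,\eta^1$ of $D$. Choose a smooth map $\Pi:\mathbb R^d\to\{0<\Pi_1<\dots<\Pi_{2d}<1\}$, constant outside a compact set, such that $\Pi(\eta^0)=\Pi(\eta^1)$ and the square matrix $[\Pi'(\eta^0),-\Pi'(\eta^1)]$ is invertible.

Draw $Z\sim N(\eta,\varsigma^2I)$, and then $J\in\{0,\dots,2d\}$ with $\Pr(J<i\mid Z)=\Pi_i(Z)$. Set $Y=J+\iota(Z)$, where $\iota$ is a measure isomorphism from $N(0,\varsigma^2I)$ to the uniform law on $(0,1)$. This is a continuous family with $T_Y=Z/\varsigma^2$.

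For the menu $(1,\dots,2d)$, we have $F\to\Pi$ in $C^1$ as $\varsigma\to0$. Fix a small $\varsigma$. By the inverse function theorem, the double point persists for this menu and all nearby menus. Its two points are isolated in their fibre. Hence a set of menus of positive measure has a non-convex fibre.

## 6 CONCLUSION

Censored Fisher information measures how fast the bit probabilities change across their level sets. Tractability depends on the shape of those sets, and for multi-parameter families one threshold almost always gives a non-convex shape. For Gaussian rewards, allowing a choice between two thresholds removes this obstacle while still sending one bit per pull.

## A DETAILED THEORETICAL ANALYSIS

### A.1 Correctness and Running Time

**Lemma 10.** *If all fibres are convex, there are $C,\beta>0$ such that every non-empty $X\subset D$ satisfies*
$$\operatorname{diam}F(\operatorname{conv}X)\le C(\operatorname{diam}F(X))^\beta.$$

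*Proof.* We use the Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) in the following form. If $f,g$ are analytic near a compact polytope, and $f$ vanishes at every zero of $g$ in it, then $|f|\le C|g|^\beta$ on it for some $C,\beta>0$.

For $\eta^0,\dots,\eta^d\in D$ and a probability vector $\pi$, take
$$f=\Big\|F\Big(\sum_i\pi_i\eta^i\Big)-F(\eta^0)\Big\|_2^2,\qquad g=\sum_i\|F(\eta^i)-F(\eta^0)\|_2^2.$$
Convexity of the fibres says that $g=0$ implies $f=0$. By Carathéodory's theorem, every point of $\operatorname{conv}X$ is a convex combination of $d+1$ points of $X$. The claim follows. □

**Proof of Theorem 5.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical frequencies in all phases are accurate to within $\alpha$. We work on this event.

Each $\eta_k(\theta^*)$ lies in $X_k$, so $\theta^*\in\mathcal C$. Hence $\Delta_i(\theta^*)\le\max_kU_{ik}+4\alpha$, which proves correctness.

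Each $F(X_k)$ has $\ell_\infty$-diameter at most $10\alpha$. By Lemma 10, every $\lambda\in\mathcal C$ satisfies $\|p(\lambda)-p(\theta^*)\|_\infty\le C(10\alpha)^\beta$. Once this is below $\omega(\theta^*)$, the arm $i$ attaining (1) has gap below $\epsilon/2$ throughout $\mathcal C$. Then $U_{ik}\le\epsilon/2+4\alpha$ for all $k$, and the algorithm stops if also $\alpha<\epsilon/16$.

A phase requires $O(K^2\alpha^{-2d})$ feasibility tests. With weights on the corners of the cells as extra variables, each test is a linear program of polynomial size. If $\Theta$ is a ball, we instead minimize $\|\lambda\|_2^2$ under the linear constraints. Rational convex quadratic programs are solvable exactly in polynomial time (Kozlov et al., 1980). □

### A.2 An Encoding with No Ambiguous Parameter

Fix a 3-CNF formula in variables $x_1,\dots,x_n$, with $n\ge4$. Index the coordinates of $\mathbb R^m$ by the subsets of $[n]$ of size at most four. A vector $\theta$ defines a linear functional on multilinear polynomials of degree at most four, by $\theta(\prod_{i\in I}x_i)=\theta_I$.

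An *atom* on a four-element set $I$ is the indicator of one of the 16 assignments to its variables. It is *forbidden* if that assignment falsifies a clause whose variables all lie in $I$. The *tests* are:

- the constants $1$ and $-1$;
- all atoms, and all sums of two distinct atoms on the same set;
- the negatives of the forbidden atoms.

There are $O(n^4)$ tests, and each satisfies $|\theta(f)|\le32\|\theta\|_\infty$. At a satisfying assignment, every test except $-1$ takes the value $0$ or $1$.

The bits will confuse a value $a$ with approximately $1-a$. The next lemma shows that this cannot conceal any change of parameter.

**Lemma 11.** *Suppose that the formula has at most one satisfying assignment. For all $\theta\ne\lambda$ in $\mathbb R^m$, some test $f$ satisfies*
$$|\theta(f)-\lambda(f)|\ge\tfrac1{400}\|\theta-\lambda\|_\infty\quad\text{and}\quad|\theta(f)+\lambda(f)-1|\ge\tfrac13 .$$

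*Proof.* Each monomial is a sum of at most 16 atoms. So the largest value of $|\theta(f)-\lambda(f)|$ over atoms is at least $\|\theta-\lambda\|_\infty/16$. Let $u$ be $\theta-\lambda$ rescaled so that this largest value is 25, and let $s=\theta+\lambda$.

Call a test *moving* if $|u(f)|>1$. If the lemma fails, every moving test has $s(f)\in(2/3,4/3)$. This has two consequences.

(i) If $f$ and $-f$ are both tests, neither is moving. Thus $|u(1)|\le1$, and no forbidden atom is moving.

(ii) If $f,f'$ are distinct moving atoms on one set, then $s(f+f')>4/3$, so $|u(f)+u(f')|\le1$. In particular, each set has at most one atom with $u>1$ and at most one with $u<-1$.

Exchanging $\theta$ and $\lambda$ if necessary, take an atom $f$ with $u(f)=25$. The atoms on its set sum to the constant 1, so by (i) another of them, $f'$, is moving. By (ii), $u(f')\le-24$. Choose a literal $\ell\in\{x_i,1-x_i\}$ that is true on $f$ and false on $f'$. Each of $\ell$ and $1-\ell$ is a sum of eight atoms on this set, so
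$$u(\ell)\ge18,\qquad u(1-\ell)\le-17.$$

Now let $I$ be any four-element set containing $i$. By (ii), one atom $f_I$ on $I$ that makes $\ell$ true has $u(f_I)\ge11$. Likewise, one atom $f'_I$ that makes $\ell$ false has $u(f'_I)\le-10$. The other fourteen atoms are not moving.

For $j\in I\setminus\{i\}$, the function $\ell x_j$ is a sum of four atoms on $I$. Hence $u(\ell x_j)\ge8$ if $f_I$ sets $x_j=1$, and $u(\ell x_j)\le4$ otherwise. The value that $f_I$ gives to $x_j$ therefore does not depend on $I$. Similarly, $u((1-\ell)x_j)$ is at most $-7$ or at least $-4$, according to the value that $f'_I$ gives to $x_j$.

So the families $(f_I)$ and $(f'_I)$ define two assignments, which differ at $x_i$. Every clause lies within some $I\ni i$, and moving atoms are not forbidden. Both assignments therefore satisfy the formula, a contradiction. □

**Lemma 12.** *Let $g$ be a non-constant real analytic function with a local extremum at $0$. There are $c>0$ and an integer $\nu\ge1$ with the following property. Let $B\ge1$ and $t_0<0<t_1$, with $g(t_0)=g(t_1)$ and $\sigma=t_1-t_0\le cB^{-2}$. Then*
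$$|g(t_0+\sigma a)-g(t_0+\sigma a')|\ge c\,\sigma^{2\nu}|a-a'|$$
*whenever $|a|,|a'|\le B$ and $|a+a'-1|\ge1/3$. This remains true if $t_0,t_1$ are moved by at most $\sigma^2$.*

*Proof.* Near $0$, write $g=g(0)+c_0\psi^{2\nu}$, where $c_0\ne0$ and $\psi(t)=t+O(t^2)$ is analytic. Since $\psi(t_0)=-\psi(t_1)$, we have $t_0+t_1=O(\sigma^2)$, and this survives the perturbation.

Put $v=\psi(t_0+\sigma a)$ and $v'=\psi(t_0+\sigma a')$. Then $v+v'=\sigma(a+a'-1)+O(\sigma^2B^2)$. For small $c$ we get $|v+v'|\ge\sigma/4$ and $|v-v'|\ge\sigma|a-a'|/2$. Finally,
$$|v^{2\nu}-v'^{2\nu}|\ge|v^2-v'^2|\max(|v|,|v'|)^{2\nu-2}\ge4^{1-\nu}|v-v'|\,|v+v'|^{2\nu-1}.\qquad\square$$

### A.3 Computational Lower Bounds

By Valiant & Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every 3-CNF formula that has exactly one. Fix such a formula, with solution $z$, and let $\theta^*(f)=f(z)$. We build instances whose bit probabilities at $\theta^*$ do not depend on $z$. Their feedback can then be simulated without knowing $z$.

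**Rounding.** Each construction and its simulation use a fixed number of bounded real constants, which depend at most on $n$. We round them on a grid of mesh $\xi=n^{-A}$. The simulated bit probabilities then err by $O(\xi)$.

The total time allowed to the strategy is $(n\log(1/\xi))^{O(1)}$, with an exponent independent of $A$. For a large constant $A$, the simulated and true runs are therefore $o(1)$ apart in total variation. We need not compute the right rounding. We try all $\xi^{-O(1)}$ candidates, cut off each run at its time bound, and check the assignments obtained.

**Proof of Theorem 6.** *Choosing a chord.* We first find $\eta^0\ne\eta^1$ in $D$ such that $H(a)=F(\eta^0+a(\eta^1-\eta^0))$ satisfies $H(0)=H(1)$ and
$$H(a)\ne H(a')\quad\text{for distinct }a,a'\in[0,1]\text{ with }|a+a'-1|\ge\tfrac13.\tag{3}$$
Take a segment with endpoints in one fibre and on which $F$ is not constant. Consider the pairs of distinct points on it with equal values of $F$.

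If their distances are bounded away from zero, a closest pair exists and satisfies (3). Otherwise some of these pairs shrink to a point. A non-constant coordinate of $F$ along the segment then has a local extremum at that point, and sufficiently close pairs straddle it. Lemma 12 with $B=1$ gives (3) for such a pair.

Since $\nabla\phi(\eta^0)\ne\nabla\phi(\eta^1)$, we have $r(\eta^0)\ne r(\eta^1)$ for every $e$ outside a hyperplane. Label the endpoints so that $r(\eta^1)>r(\eta^0)$. Fix a rational $\epsilon>0$ smaller than half the difference.

*The instance.* Let $\Theta$ be the polytope on which $\theta(1)=1$, all atoms are non-negative, and all forbidden atoms vanish. It contains $\theta^*$. For each test $f$ that is an atom or a sum of two atoms, create an arm
$$\eta_f(\theta)=\eta^0+\theta(f)(\eta^1-\eta^0).$$
Since $\theta(f)\in[0,1]$, it lies in $D$. The remaining tests are constant on $\Theta$, so the test supplied by Lemma 11 is always an arm.

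*The margin.* Choose a small constant $\varrho>0$ such that $\|\theta-\lambda\|_\infty<400\varrho$ makes all corresponding rewards differ by less than $\epsilon/5$. By (3) and compactness, $\|H(a)-H(a')\|_\infty\ge2c>0$ whenever $|a-a'|\ge\varrho$ and $|a+a'-1|\ge1/3$. After rounding, these bounds hold with $\epsilon/4$ and $c$.

By Lemma 11, $\|p(\theta)-p(\lambda)\|_\infty<c$ forces $\|\theta-\lambda\|_\infty<400\varrho$. A best arm at $\theta$ then has gap below $\epsilon/2$ at $\lambda$. Hence $\omega\ge c$ throughout $\Theta$.

*Recovering $z$.* At $\theta^*$, every arm has bit probabilities $F(\eta^0)$, up to rounding. Run an efficient strategy on simulated bits with $\delta=1/(10n)$. An arm $f$ with gap below $\epsilon$ has $f(z)=1$. This restricts four variables to at most two patterns.

One of these variables is therefore a known constant, or equals a known literal in another variable. Substituting for it leaves a 3-CNF formula with one variable fewer and exactly one solution. Repeat until fewer than four variables remain, and finish by enumeration. All rounds succeed with probability at least $4/5-o(1)$. □

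**Proof of Theorem 7.** The hypotheses on the segment are open conditions, so we may take its endpoints rational and interior to $D$. Parametrize its line as $\eta^\circ+tw$, so that $r$ increases and $g(t)=F(\eta^\circ+tw)$ has a strict local extremum at $0$.

Let $\Theta=[-1,1]^m$ and $B=32$. Let $t_1$ be a sufficiently small constant multiple of $B^{-2}$, and put $t_1'=2t_1$. Let $t_0,t_0'<0$ be the nearby points with $g(t_0)=g(t_1)$ and $g(t_0')=g(t_1')$. Set $\sigma=t_1-t_0$.

Fix a variable $x_i$. All arms lie on the line. Their $t$-coordinates are
$$t_0+\sigma\,\theta(f)\qquad\text{for each test }f,$$
$$t_0+(t_0'-t_0)\,\theta(1)+(t_1'-t_0')\,\theta(\ell)\qquad\text{for }\ell\in\{x_i,1-x_i\}.$$
They share the offset $b=\eta^\circ+t_0w$. On $\Theta$ their coordinates are $O(\sigma B)$, so they stay in the segment. We round the four chosen points to rational points of the line.

Property 1 follows from $|u(f)|\le32\|u\|_\infty$ and the corresponding bounds for $1$ and $\ell$. Lemmas 11 and 12 give
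$$\|p(\theta)-p(\lambda)\|_\infty\ge c\,\sigma^{2\nu}\|\theta-\lambda\|_\infty/400,$$
which is property 2.

At $\theta^*$, the test $-1$ sits at $t_0-\sigma$, and every other test sits at $t_0$ or $t_1$. The true literal sits at $t_1'$ and the false literal at $t_0'$. The true literal is therefore the best arm, by a gap of order $\sigma$. This is property 3.

Up to rounding, the bit probabilities at $\theta^*$ are $g(t_0-\sigma)$ for the test $-1$, $g(t_1)$ for every other test, and $g(t_1')$ for both literals. None depends on $z$. A strategy as in the theorem, run on simulated bits and amplified by majority vote, thus finds $z_i$. Doing this for every $i$ recovers $z$.

For the ball, take radius $S=\lceil\sqrt m\,\rceil$ and $B=32S$. Then $\sigma$ is of order $1/m$, and the same argument gives inverse-polynomial constants. □

### A.4 The Number of Thresholds

Recenter so that $0$ is interior to $D$, $\phi(0)=0$ and $\nabla\phi(0)=0$. Applying the distribution function of $Y$ at $\eta=0$, we may assume that $Y$ is uniform on $(0,1)$ at that parameter. Then
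$$F_i(\eta)=\int_0^{\gamma_i}\exp(\langle\eta,T_y\rangle-\phi(\eta))\,dy.$$
We repeatedly use the *density principle*, a consequence of Lebesgue's density theorem: an almost everywhere differentiable function has zero derivative at almost every one of its zeros.

**Proof of Theorem 8(a).** Restricting $\eta$ to a subspace preserves continuity of the family and convexity of fibres. So we may assume $d=q+1$.

Let $E$ be the set of menus whose fibres are all convex. It is Borel, because its complement is the projection of the $\sigma$-compact set of $(\Gamma,\eta,\eta')$ with $F(\eta)=F(\eta')\ne F((\eta+\eta')/2)$. Suppose that $E$ has positive measure.

*Step 1: the direction of the fibre through $0$.* The rows of the Jacobian $F'(0)$ are $M(\gamma_i)$, where $M(\gamma)=\int_0^\gamma T_y\,dy$. For $v\ne0$, the zero set of $\langle v,M\rangle$ is null, since $\langle v,T_\gamma\rangle=0$ almost everywhere on it. By Fubini's theorem, $F'(0)$ has rank $q$ for almost every menu.

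Let $w=w(\Gamma)$ be the vector of signed maximal minors of $F'(0)$, which then spans its kernel. Near $0$, the fibre through $0$ is a curve tangent to $w$. For $\Gamma\in E$ it is convex, hence a segment. Since $F$ is analytic and $w$ is bounded, there is a fixed $s_0>0$ such that
$$F_i(sw(\Gamma))=\gamma_i\qquad(|s|\le s_0)\tag{4}$$
for almost every $\Gamma\in E$.

*Step 2: differentiating in the thresholds.* Almost every $y$ is a Lebesgue point of $T$ and of $\exp\langle\eta,T\rangle$, simultaneously for all small $\eta$. This follows from Lebesgue's theorem applied to the integrable map $y\mapsto\exp\langle\cdot,T_y\rangle$, with values in the continuous functions on a small ball.

The $\eta$-gradient of $F_i$ is jointly continuous in $(\gamma_i,\eta)$. So both sides of (4) are differentiable in $\Gamma$ at menus made of Lebesgue points. Let $W=[\partial_1w,\dots,\partial_qw]$ and $\tau_i=\langle w,T_{\gamma_i}\rangle$. Differentiating (4) at such a menu that is also a density point of $E$ gives
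$$s\,F'(sw)\,W=\operatorname{diag}\big(1-\exp(s\tau_i-\phi(sw))\big)_{i\le q}.\tag{5}$$
Because $\phi$ is strictly convex, the right side is invertible for small $s\ne0$. Also $F'(sw)w=0$ by (4). Hence $w$ and the columns of $W$ form a basis of $\mathbb R^d$, and $F'(0)W$ is invertible.

*Step 3: using the neighbouring fibres.* For small $x\in\mathbb R^q$, the fibre through $Wx$ is also a segment. Its direction can be written as $w+Wv(x)$, with $v$ smooth and $v(0)=0$. Thus
$$F\big(Wx+s(w+Wv(x))\big)=F(Wx).$$
Differentiating at $x=0$ gives $F'(sw)W\,(I+sv'(0))=F'(0)W$. So $(F'(sw)W)^{-1}$ is affine in $s$.

By (5), $s/(1-\exp(s\tau_1-\phi(sw)))$ is then an affine function of $s$ that is non-zero at $0$. Solving for $\phi$ gives real numbers $a_1,a_2$ with
$$\phi(sw)=s\tau_1+\log(1-a_1s)-\log(1-a_2s).\tag{6}$$

*Step 4: too many directions satisfy (6).* For any $u\in\mathbb R^d$, expand $\phi(su)=\sum_{j\ge2}k_j(u)s^j/j$. Each $k_j$ is a homogeneous polynomial of degree $j$, and $k_2>0$ away from $0$. Define
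$$R_\pm=\frac12\Big(\frac{k_4}{k_2}\pm k_2\Big),\qquad \Psi=(k_3^2-R_+^3-R_-^3)^2-4R_+^3R_-^3 .$$
The function $\Psi$ is homogeneous and analytic on the connected set $\mathbb R^d\setminus\{0\}$. Under (6), we have $k_j(w)=a_2^j-a_1^j$. So $R_+=a_2^2$, $R_-=a_1^2$ and $\Psi(w)=0$.

Suppose that a homogeneous analytic function vanishes at $w(\Gamma)$ for almost every $\Gamma\in E$. For almost every such menu, its gradient is orthogonal to the columns of $W$ by the density principle, and to $w$ by Euler's identity. By Step 2, the gradient vanishes. The partial derivatives are again homogeneous, so the argument can be repeated. All derivatives of $\Psi$ therefore vanish at some point, and $\Psi\equiv0$.

However, $k_3$ is odd and $d\ge2$, so $k_3$ vanishes somewhere on the unit sphere. At that point $\Psi=(R_+^3-R_-^3)^2$, which is positive because $R_+-R_-=k_2>0$. This contradiction shows that $E$ is null. □

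**Proof of Theorem 8(b).** Fix $\eta\ne\eta'$. By the density principle, the two densities agree almost everywhere on the set where the two distribution functions agree. Equality of the densities confines $T$ to a hyperplane, so this set is null.

We claim that, after almost every choice of $j$ thresholds, the unseparated pairs $\eta\ne\eta'$ are covered by countably many connected analytic submanifolds of $\{\eta\ne\eta'\}$ of dimension at most $2d-j$. This is clear for $j=0$.

Given such a cover, pick one pair on each manifold. Almost every next threshold separates all the chosen pairs. On each manifold, the pairs still unseparated are then zeros of a non-zero analytic function. These zeros are covered by countably many analytic hypersurfaces, because at each of them some derivative vanishes and has non-zero gradient. This proves the claim, and at $j=2d+1$ no pair remains. □

## B LIMITATIONS AND FUTURE WORK

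The lower bounds concern worst-case features, and we do not know whether random features are tractable. Some contrasts must be excluded from Theorem 6: if $e^\top T_y=\mathbf 1\{y\le\gamma\}$, the reward is observed directly. Finally, HULL-GAP is meant to locate the boundary of tractability. Its running time is exponential in the fixed dimension $d$, and we have not optimized its number of pulls.
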